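# Treewidth-k Decomposition of the Pairwise Ordering Model Has Gap Ω(log(n/k)) for Feedback Arc Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decomposition bounds for distributions over the linear orders of $n$ items, with pairwise comparisons as the only features. All subproblems whose pairs form a graph of treewidth at most $k$ are allowed. Whenever $n/k$ exceeds an absolute constant, there are instances on which the best bound on the minimum feedback arc set is too small by a factor $\Omega(\log(n/k))$. For $2\le k\le n^{1-\alpha}$ with fixed $\alpha>0$, this is tight up to a factor $O(\log\log n)$. The worst-case ratio for maximum acyclic subgraph tends to 2 if and only if $k=o(n)$. For $k=o(n)$ and any fixed non-zero temperature, there are instances on which decomposition removes only a vanishing fraction of the error of the trivial bound on the log-partition function.

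## 1. Introduction

Werner [1] extended the decomposition bounds of Wainwright, Jaakkola and Willsky [2] from Markov random fields to general exponential families. A subproblem is there a subset of the features, and the bound is tightened by adding more complex subproblems, such as those of limited treewidth. As a possible application outside graphical models, he proposed distributions over permutations and in particular the Linear Ordering Problem [1, §8].

We ask how much this hierarchy can achieve for linear orders. In the worst case it achieves little. At zero temperature, all subproblems of treewidth $n^{0.99}$ together have the same worst-case ratio for feedback arc set as cycles alone, up to a factor $O(\log\log n)$.

### 1.1. Exponential family over linear orders

Let $V$ be a set of $n$ items. A linear order is represented by the skew-symmetric matrix $y$ with $y(u,v)=1$ if $u$ precedes $v$. Let $Y$ be the set of these matrices, viewed as vectors with one coordinate per unordered pair. Put

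$$F(\theta)=\log\sum_{y\in Y}e^{\theta y},\qquad \bar F(\theta)=\max_{y\in Y}\theta y .$$

An oriented graph $G=(V,E)$ with $m$ arcs defines parameters $\theta_G$ by $\theta_Gy=\sum_{(u,v)\in E}y(u,v)$. Its maximum acyclic subgraph and minimum feedback arc set have sizes

$$\operatorname{mas}(G)=\tfrac12\big(m+\bar F(\theta_G)\big),\qquad \operatorname{fas}(G)=\tfrac12\big(m-\bar F(\theta_G)\big).\tag{1}$$

### 1.2. Bounds from decomposition

A subproblem is a graph $K$ on $V$. It may contain pairs that are not arcs of $G$. A *$k$-decomposition* is a finite sum $\theta=\sum_s\theta^s$ in which each $\theta^s$ is supported on a graph of treewidth at most $k$. For weights $\rho^s>0$ with $\sum_s\rho^s\ge1$, it gives the bounds

$$F(\theta)\le\sum_s\rho^sF(\theta^s/\rho^s),\qquad \bar F(\theta)\le\sum_s\bar F(\theta^s).\tag{2}$$

Let $M_K$ be the set of skew-symmetric matrices that agree on the edges of $K$ with a point of $\operatorname{conv}Y$. Let $M_k$ be the intersection of the sets $M_K$ over all $K$ of treewidth at most $k$. By linear programming duality [1, Theorem 3], the least zero-temperature bound in (2) is

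$$\bar F_k(\theta)=\max_{\mu\in M_k}\theta\mu .$$

Substituting $\bar F_k$ for $\bar F$ in (1) defines an upper bound $\operatorname{mas}_k(G)$ and a lower bound $\operatorname{fas}_k(G)$.

### 1.3. Contributions

- **Non-zero temperature** (Theorem 8). For every $\beta,\varepsilon>0$ and all sufficiently small $k/n$, some $G$ has $F(\beta\theta_G)\le\log n!+\varepsilon\beta m$, while every $k$-decomposition gives at least $\log n!+(1-\varepsilon)\beta m$. The trivial bound is $\log n!+\beta m$.

- **Zero temperature** (Theorem 9). Let $L=\log(n/k)$ be sufficiently large. The worst-case value of $\operatorname{fas}/\operatorname{fas}_k$ is $\Omega(L)$. That of $\operatorname{mas}_k/\operatorname{mas}$ is at least $2-O(\log L/L)$.

- **Tightness** (Theorem 10). The first ratio is optimal up to $O(\log\log n)$ when $2\le k\le n^{1-\alpha}$ for fixed $\alpha>0$. The second stays bounded away from 2 when $k=\Omega(n)$.

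For the cycle relaxation of feedback arc set, the ratio is $\Omega(\log n)$ and $O(\log n\log\log n)$; see Seymour [3]. For maximum acyclic subgraph, Newman and Vempala [4] showed that the ratio 2 survives the fence inequalities and small Möbius ladders.

The closest work is by Charikar, Makarychev and Makarychev [5], who proved that the ratio $2-\varepsilon$ survives $n^{\gamma(\varepsilon)}$ rounds of the Sherali–Adams hierarchy. This implies the same ratio for $M_k$ with $k$ about $n^{\gamma(\varepsilon)}$. Their exponent tends to zero with $\varepsilon$, so a fixed exponent gives only a constant ratio for feedback arc set. We obtain a logarithmic ratio for every exponent below 1, and an unbounded ratio for every $k=o(n)$.

Our subproblems share only the pairwise features, as in [1], and we claim no Sherali–Adams bound. For Max-Cut, $n^\alpha$ Sherali–Adams rounds are known to beat the ratio 2 for every fixed $\alpha>0$ [7, 8].

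The proof has two main steps. In §4 we construct a random order of an oriented tree that respects almost every arc and is exactly unbiased on all distant pairs. In §5 we unfold a sparse graph along the tree decomposition of a subproblem, which reduces that subproblem to trees.

Several tools are borrowed. Truncating kernels on trees follows Haagerup's work on multipliers of free groups [9, 10]. Cyclic labels and random forests come from [5, 6], with the long-path argument of [11]. The unfolding uses Hrushovski's predimension and amalgamation [12].

## 2. Notation

Logarithms are natural, and the constants in $O(\cdot)$ are absolute from here on. We write $[\![\cdot]\!]$ for the indicator of a statement and $e(U)$ for the number of edges spanned by a vertex set $U$. Paths, distances and girth ignore orientations.

The entrywise product of matrices is $M\circ M'$, and $M^\wedge=M-M^{\mathsf T}$. "Skew" means skew-symmetric. For a real matrix indexed by a finite set, let

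$$\|M\|=\inf\Big\{\sum_j\|f_j\|_\infty\|g_j\|_\infty\ \Big|\ M(u,v)=\sum_jf_j(u)g_j(v)\Big\}.$$

Clearly $\|M\circ M'\|\le\|M\|\,\|M'\|$. Splitting $f_j$ and $g_j$ into positive and negative parts, and then into level sets, gives

$$M=\sum_ja_j\mathbf 1_{S_j\times T_j},\qquad\sum_j|a_j|\le4\|M\|.\tag{3}$$

We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$.

## 3. Properties of the mean polytope

### 3.1. Random scores

A skew matrix $\mu$ on a finite set $U$ is *realizable* if

$$\mu(u,v)=\mathbb E\operatorname{sign}\big(X(v)-X(u)\big)$$

for some random scores $X:U\to\mathbb R$. Sorting by the scores and breaking ties uniformly gives a random order with mean $\mu$. So the realizable matrices on $V$ are exactly the points of $\operatorname{conv}Y$.

We call $\mu$ *$q$-realizable* if the scores can be taken from a fixed set of $q$ numbers. Both classes are convex, contain 0, and are closed under negation and restriction to a subset.

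Realizability is also preserved by setting all entries outside $W\times W$ to zero. To see this, give the items outside $W$ a common score, which is below or above all others with equal probability.

Suppose $n$ items have scores with $q$ possible values, taken $n_1,\dots,n_q$ times. Given the scores, the order is uniform over $\prod_jn_j!\ge n!/q^n$ possibilities. Hence its entropy is at least

$$\log n!-n\log q.\tag{4}$$

### 3.2. Matrices of small norm

**Theorem 1.** *Let $M$ be a real matrix on a finite set $U$.*

*(a) If $M$ is skew and $\|M\|\le1/2$, then $M$ is 5-realizable.*

*(b) Let $U$ be a set of vertices of a rooted tree, and let $N(u,v)=[\![v\text{ is a proper ancestor of }u]\!]$. If $\|M\|\le1/32$, then $(N\circ M)^\wedge$ is realizable.*

*Proof.* (a) Give scores 2, 3 and 4 to $S\setminus T$, $S\cap T$ and $T\setminus S$, respectively. Give all other items a common score, 1 or 5 with equal probability. This realizes $(\mathbf 1_{S\times T})^\wedge$. Now use $M=M^\wedge/2$ and (3).

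(b) Fix $T\subseteq U$ and order the tree recursively. At each vertex, arrange the subtrees of its children as contiguous blocks in uniformly random order. Put the vertex after these blocks if it lies in $T$. Otherwise put it before or after them with equal probability. This realizes $Q=(N\circ\mathbf 1_{U\times T})^\wedge$.

If $S$ is disjoint from $T$, then

$$(N\circ\mathbf 1_{S\times T})^\wedge=Q\circ\mathbf 1_{(S\cup T)\times(S\cup T)}-Q\circ\mathbf 1_{T\times T},$$

so one half of this matrix is realizable. For general $S$ and $T$, let $Z$ be a uniformly random subset of $U$. Since $N$ has zero diagonal,

$$N\circ\mathbf 1_{S\times T}=4\,\mathbb E\big[N\circ\mathbf 1_{(S\cap Z)\times(T\setminus Z)}\big].$$

Thus $\frac18(N\circ\mathbf 1_{S\times T})^\wedge$ is realizable, and (3) finishes the proof. ∎

### 3.3. Matrices defined by paths in a tree

For vertices $u,v$ of an oriented tree, let $\ell(u,v)$ be their distance. Let $h(u,v)$ be the number of forward arcs minus the number of backward arcs on the path from $u$ to $v$. Then $h(u,w)+h(w,v)=h(u,v)$ for all $u,v,w$.

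We *extend* a finite tree by choosing a root and attaching an arbitrarily oriented infinite ray above it. Every vertex $u$ then has a parent $pu$.

**Theorem 2.** *Let $0<\varepsilon\le1$. Let $\varphi:\mathbb R\to\mathbb R$ be smooth, vanish on $(-\infty,C]$, and satisfy $|\varphi^{(j)}(x)|\le Ae^{-x}$ for $0\le j\le3$. On every finite subset of an extended tree, the matrices $\varphi(\varepsilon\ell)$ and $\varepsilon h\,\varphi(\varepsilon\ell)$ have norm $O(Ae^{-C/2})$.*

*Proof.* See Appendix A. ∎

## 4. Orders of finite range on trees

A *rule of range $R$* is a function $b(\ell,h)$ that is odd in $h$ and vanishes for $\ell>R$. In an oriented graph of girth greater than $2R$, two vertices are joined by at most one path of length at most $R$. The *matrix of the rule* equals $b(\ell,h)$ evaluated on that path, and is zero if there is no such path. A rule is *($q$-)realizable on trees* if its matrix is ($q$-)realizable on every finite oriented tree.

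We need two rules. The first has few score values, which controls the entropy. The second has optimal range.

### 4.1. A rule for non-zero temperature

**Theorem 3.** *For every integer $q\ge5$ there is a rule of range $O(q\log q)$ that is $q$-realizable on trees and has $b(1,1)\ge1-4/q$.*

*Proof.* Put $\varepsilon=1/q$, and let $H(v)=h(\text{root},v)$. Keep each edge independently with probability $e^{-\varepsilon}$. Give each resulting component an independent uniform phase $a\in\mathbb Z_q$. Give its vertices the scores $(a+H(v))\bmod q$.

Vertices in different components have independent uniform scores. For two vertices in the same component, the mean sign is $w(h)$, where $w$ is the odd $q$-periodic function with $w(0)=0$ and $w(j)=1-2j/q$ for $0<j<q$. So $e^{-\varepsilon\ell}w(h)$ is $q$-realizable.

We now cancel its tail $\Phi=\chi(\varepsilon\ell-C)e^{-\varepsilon\ell}w(h)$. The identity

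$$w(h(u,v))=\sum_{j\in\mathbb Z_q}[\![H(u)\equiv j]\!]\,w(H(v)-j)$$

gives $\|w(h)\|\le q$. By Theorem 2, $\|\Phi\|=O(qe^{-C/2})$. Choose $C\ge1$ with $C=O(\log q)$ so that $\|\Phi\|\le\varepsilon/2$ on every tree. Then $-\Phi/\varepsilon$ is 5-realizable by Theorem 1(a). By convexity,

$$b=\frac{e^{-\varepsilon\ell}w(h)-\Phi}{1+\varepsilon}$$

is $q$-realizable. It vanishes for $\ell\ge(C+1)q$, and $b(1,1)=e^{-\varepsilon}(1-2\varepsilon)/(1+\varepsilon)\ge1-4\varepsilon$. ∎

### 4.2. A rule for zero temperature

Cancelling the tail by a mixture costs a logarithmic factor in the range. We avoid this loss by placing the correction in the relative order of the components, which affects only arcs that have already been cut.

**Theorem 4.** *There is an absolute constant $C\ge1$ such that, for every $0<\varepsilon\le1$, the rule*

$$b(\ell,h)=\frac h\ell\,e^{-\varepsilon\ell}\big(1-\chi(\varepsilon\ell-C)\big),\qquad b(0,0)=0,$$

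*is realizable on trees. It has range $(C+1)/\varepsilon$, and $b(1,1)=e^{-\varepsilon}$.*

*Proof.* **Ordering one component.** The matrix $h/\ell$, with zero diagonal, is realizable on any finite oriented tree. Remove a uniformly random arc, place the side containing its tail before the side containing its head, and recurse. A pair is decided by the first arc removed from its path, and that arc is uniform on the path.

**The correction.** Extend the tree and put $\lambda=e^{-\varepsilon}$. Let $g(x)=\chi(x-C)e^{-x}/x$, understood as zero for $x\le C$. The tail to be cancelled is $\Phi=\varepsilon h\,g(\varepsilon\ell)$. Define the bounded skew matrix

$$c(u,v)=\frac{\Phi(u,v)-\lambda\Phi(pu,v)-\lambda\Phi(u,pv)+\lambda^2\Phi(pu,pv)}{(1-\lambda)^2}.\tag{5}$$

Keep each edge independently with probability $\lambda$. Let $r(u)$ be the highest vertex of the component of $u$, which exists almost surely. We claim that

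$$\mathbb E\,c\big(r(u),r(v)\big)=\Phi(u,v).\tag{6}$$

Suppose first that $r(u)$ and $r(v)$ were computed from two independent samples of the edges. The expectation would then be

$$(1-\lambda)^2\sum_{i,j\ge0}\lambda^{i+j}c(p^iu,p^jv),$$

which telescopes to $\Phi(u,v)$.

The paths from $u$ and $v$ to their lowest common ancestor have no edge in common. So the one-sample and two-sample laws differ only on the event that both paths are kept, and this event has the same probability under both. Given this event, one sample yields $r(u)=r(v)$, while two samples yield independent, identically distributed vertices. As $c$ is skew, both conditional expectations are zero. This proves (6).

**The correction is realizable.** Write $o_u=h(pu,u)\in\{\pm1\}$ and $h=h(u,v)$. Then

$$h(pu,v)=h+o_u,\qquad h(u,pv)=h-o_v,\qquad h(pu,pv)=h+o_u-o_v .$$

Put $x=\varepsilon\ell(u,v)$ and $\kappa=\lambda\varepsilon/(1-\lambda)\le1$, and define

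$$D_\pm\varphi(x)=\frac{\varphi(x)-\lambda\varphi(x\pm\varepsilon)}{1-\lambda}.$$

If neither of $u,v$ is an ancestor of the other, the last three pairs in (5) are at distances $\ell-1$, $\ell-1$ and $\ell-2$. In that case $c(u,v)$ equals

$$c_0(u,v)=\varepsilon h\,(D_-D_-g)(x)+\kappa(o_v-o_u)(D_-g)(x-\varepsilon).$$

If $v$ is a proper ancestor of $u$, the distances are $\ell-1$, $\ell+1$ and $\ell$. In that case $c(u,v)$ equals

$$c_1(u,v)=\varepsilon h\,(D_+D_-g)(x)-\kappa o_u(D_+g)(x-\varepsilon)+\kappa o_v(D_-g)(x+\varepsilon).$$

Use these formulas to define $c_0$ and $c_1$ on all pairs. Since $c$ and $c_0$ are skew,

$$c=c_0+\big(N\circ(c_1-c_0)\big)^\wedge.\tag{7}$$

The function $g$ and its first five derivatives are $O(e^{-x})$, uniformly in $C\ge1$. The operators $D_\pm$ commute with differentiation, and the mean value theorem gives

$$|D_\pm\varphi(x)|\le|\varphi(x)|+\max_{|x'-x|\le\varepsilon}|\varphi'(x')|.$$

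Hence each of the five functions of $x$ appearing in $c_0$ and $c_1$ satisfies the hypothesis of Theorem 2, with $A=O(1)$ and with $C-1$ in place of $C$. Multiplying by $o_u$ or $o_v$ does not increase the norm. So $\|c_0\|$ and $\|c_1\|$ are $O(e^{-C/2})$ on every finite set.

Fix an absolute $C$ for which both norms are at most $1/128$. By Theorem 1, twice each summand in (7) is realizable. Therefore $c$ and $-c$ are realizable on every finite set of vertices.

**The order.** Sample the edges. Order the components that meet the original finite tree by drawing an order of their highest vertices with mean $-c$. Within each component, order the vertices of the finite tree as in the first step. By (6), the resulting order has mean $\lambda^\ell h/\ell-\Phi=b$. ∎

The range is optimal up to a constant factor. Suppose a realizable rule of range $R\in\mathbb N$ has $b(1,1)\ge1-\varepsilon$. The ends of a directed path with $R+1$ arcs are reversed with probability $1/2$, and each arc with probability at most $\varepsilon/2$. Hence $R+1\ge1/\varepsilon$.

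## 5. From trees to subproblems

Fix an integer $R\ge1$ and put $\eta=1/(9R)$. A finite graph is *$R$-sparse* if its girth exceeds $4R$ and $e(U)\le(1+\eta)|U|$ for every vertex set $U$.

### 5.1. Sparse graphs

The proof of the next theorem is a version of the multicut construction in [6].

**Theorem 5.** *Let $b$ be a rule of range $R$ that is ($q$-)realizable on trees. Then the matrix of the rule $2^{-\ell/R}b$ is ($q$-)realizable on every $R$-sparse oriented graph.*

*Proof.* Put $\tau=2^{-1/R}$. It suffices to construct a random spanning forest that contains each path of length $\ell\le R$ with probability exactly $\tau^\ell$. Indeed, we can then join its components into a tree by new paths longer than $R$, realize $b$ on that tree, and average over the forest.

We construct the forest by induction on the number of edges, ignoring isolated vertices. If there is a vertex of degree 1, apply induction without its edge, and keep that edge independently with probability $\tau$.

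Otherwise all degrees are at least 2. We claim that there is a path $P$ with $3R$ edges whose inner vertices have degree 2. If some component is a cycle, this follows from the girth.

If no component is a cycle, let the graph have $v$ vertices and $e\ge v$ edges. Suppressing the vertices of degree 2 leaves a multigraph with $v'$ vertices and $e'\ge3v'/2$ edges. Thus

$$e'\le3(e'-v')=3(e-v)\le3\eta e .$$

Some edge of the multigraph therefore represents at least $1/(3\eta)=3R$ original edges, and more than $4R$ if it is a loop. This gives $P$.

Apply induction to the graph without the edges of $P$. Independently of this, sample the edges of $P$ as follows. Divide $P$ into three segments of $R$ edges. Within each segment, keep the edges independently with probability $\tau$, so that the whole segment is kept with probability $1/2$. Couple the two outer segments so that they are never both wholly kept, and sample the middle segment independently of them.

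A cycle that uses an edge of $P$ uses all of $P$, so the result is a forest. By the girth, a path of length $\ell\le R$ cannot contain both ends of $P$. It therefore consists of a path outside $P$ and a subpath of $P$, either of which may be empty. The subpath uses edges of at most one outer segment. So the whole path is kept with probability $\tau^\ell$. ∎

### 5.2. Unfolding along a tree decomposition

Our instances are sparse only on small vertex sets, whereas a subproblem of treewidth $k$ may involve every item. The next theorem bridges this difference. Put $n_0=72R(k+1)$.

**Theorem 6.** *Let $G$ be an oriented graph on $V$ of girth greater than $4R$, with*

$$e(U)\le(1+\eta/2)|U|\quad\text{whenever }|U|\le n_0.\tag{8}$$

*Let $K$ be a graph on $V$ of treewidth at most $k$. Then there are an $R$-sparse oriented graph $G'$, an arc-preserving map $\pi:G'\to G$, and a map $\sigma:V\to V(G')$ with $\pi\sigma=\mathrm{id}$, such that the following holds. For every edge $uv$ of $K$, a path of length at most $R$ from $u$ to $v$ in $G$ lifts to a path from $\sigma u$ to $\sigma v$ in $G'$.*

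*Proof.* **Closing the bags.** Take a rooted tree decomposition of $K$ with bags $B_a$ of size at most $k+1$. Put $f(U)=(1+\eta)|U|-e(U)$, with edges counted in $G$. Let $\bar B_a$ minimize $f$ among the supersets of $B_a$ of size at most $n_0$. By (8),

$$\eta|\bar B_a|/2\le f(\bar B_a)\le f(B_a)\le2(k+1),$$

so $|\bar B_a|\le n_0/2$. Minimality now gives

$$e(\bar B_a\cup W)-e(\bar B_a)\le(1+\eta)|W|\tag{9}$$

for every $W$ that is disjoint from $\bar B_a$ and has at most $n_0/2$ vertices.

Call a path or cycle with $j$ edges, $2\le j\le4R$, a *short ear* of $\bar B_a$ if it starts and ends in $\bar B_a$ and its $j-1$ inner vertices lie outside. By (9), a short ear would give $j\le(1+\eta)(j-1)$, which is false. So there are no short ears. In particular, $\bar B_a$ contains every path of length at most $R$ between two of its vertices.

**The graph $G'$.** Its vertices are the pairs $(v,Z)$, where $Z$ is a connected component of $\{a\mid v\in\bar B_a\}$ in the decomposition tree. There is an arc from $(u,Z)$ to $(v,Z')$ if $(u,v)\in E$ and $Z\cap Z'\ne\emptyset$. Let $\pi(v,Z)=v$. Let $\sigma v$ be the copy of $v$ whose component contains the connected set $\{a\mid v\in B_a\}$.

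An edge $uv$ of $K$ lies in some bag $B_a$. A path of length at most $R$ between its ends lies in $\bar B_a$. It lifts to the copies whose components contain $a$.

**Density.** The *top* of $(v,Z)$ is the highest node of $Z$. Adjacent vertices have comparable tops, and the lower of the two tops lies in both components. Assign each edge to this lower top.

Let $W_z$ be the set of vertices with top $z$, and let $a$ be the parent of $z$. The map $\pi$ is injective on the vertices whose components contain $z$. It sends those in $W_z$ into $\bar B_z\setminus\bar B_a$, and the others into $\bar B_a$.

Now let $U\subseteq V(G')$. Apply (9) with $W=\pi(U\cap W_z)$. It shows that at most $(1+\eta)|U\cap W_z|$ edges spanned by $U$ are assigned to $z$. For the root, the same bound follows from (8). Summing over $z$ gives $e(U)\le(1+\eta)|U|$.

**Girth.** Suppose $G'$ has a cycle of length at most $4R$, and let $z$ be a deepest top among its vertices. If the cycle lies in $W_z$, it projects to a cycle of the same length in $G$, which is impossible. Otherwise $z$ has a parent $a$. Take a maximal segment of the cycle inside $W_z$, together with its neighbours on the cycle. All their components contain $z$, so they project to a short ear of $\bar B_a$. This is also impossible. ∎

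### 5.3. The instances

As in [4, 5], the instances are randomly oriented sparse graphs.

**Theorem 7.** *Let $d\ge100$ and $1\le k\le nd^{-56R}$. There is an oriented graph $G$ on $n$ vertices that has girth greater than $4R$, satisfies (8), and has*

$$dn/4\le m\le dn,\qquad\bar F(\theta_G)\le4m\sqrt{(\log d)/d}.$$

*Proof.* See Appendix A. ∎

### 5.4. Summary of the section

Let $G$ be given by Theorem 7. Let $b$ be a rule of range $R$ that is realizable on trees, and let $\mu$ be the matrix of $2^{-\ell/R}b$ on $G$. This matrix does not depend on any subproblem.

Given $K$ of treewidth at most $k$, apply Theorem 6 and let $\mu'$ be the matrix of the same rule on $G'$. Then $\mu(u,v)=\mu'(\sigma u,\sigma v)$ for every edge $uv$ of $K$. If $u$ and $v$ are at distance at most $R$ in $G$, this holds because their path lifts. Otherwise both sides vanish, because $\pi$ does not increase distances.

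By Theorem 5, some scores $X$ realize $\mu'$. The scores $X(\sigma v)$ then give a random order of $V$ whose mean agrees with $\mu$ on $K$. Hence

$$\mu\in M_k,\qquad\theta_G\mu=2^{-1/R}\,b(1,1)\,m.\tag{10}$$

If $b$ is $q$-realizable on trees, each of these random orders has entropy at least (4).

## 6. Limits of decomposition

### 6.1. Non-zero temperature

**Theorem 8.** *For every $\beta_0>0$ and $0<\varepsilon<1$ there is $\delta>0$ with the following property. If $1\le k\le\delta n$, there is an oriented graph $G$ with $n$ vertices and $m\ge n$ arcs such that, for all $\beta\ge\beta_0$,*

$$F(\beta\theta_G)\le\log n!+\varepsilon\beta m,$$

*while every $k$-decomposition of $\beta\theta_G$, with any weights as in (2), satisfies*

$$\sum_s\rho^sF(\theta^s/\rho^s)\ge\log n!+(1-\varepsilon)\beta m .$$

*Proof.* Take the rule of Theorem 3 with $q=\lceil16/\varepsilon\rceil$. Choose an integer $R\ge4/\varepsilon$ that is at least its range. Choose $d\ge100$ so that

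$$4\sqrt{(\log d)/d}\le\varepsilon,\qquad d\ge\frac{8\log q}{\varepsilon\beta_0},$$

and put $\delta=d^{-56R}$. Let $G$ and $\mu$ be as in §5.4. The first inequality follows from $F(\beta\theta_G)\le\log n!+\beta\bar F(\theta_G)$.

For each $s$, §5.4 supplies a random order whose mean agrees with $\mu$ on the support of $\theta^s$. Its entropy $H_s$ is non-negative and at least $\log n!-n\log q$. Gibbs' variational inequality gives

$$\rho^sF(\theta^s/\rho^s)\ge\theta^s\mu+\rho^sH_s .$$

Summing over $s$ and using $\sum_s\rho^s\ge1$, we find that the bound is at least $\beta\theta_G\mu+\log n!-n\log q$. By (10), $\theta_G\mu\ge(1-\varepsilon/2)m$. By the choice of $d$, $n\log q\le\varepsilon\beta m/2$. ∎

### 6.2. Zero temperature

**Theorem 9.** *There is an absolute constant $L_0$ such that the following holds whenever $k\ge1$ and $L=\log(n/k)\ge L_0$.*

*(a) Some oriented graph with $n$ vertices and $m=\Theta(n)$ arcs has*

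$$\operatorname{fas}(G)\ge m/4,\qquad\operatorname{fas}_k(G)=O(m/L).$$

*(b) Some oriented graph with $n$ vertices has*

$$\operatorname{mas}_k(G)/\operatorname{mas}(G)\ge2-O(\log L/L).$$

*Proof.* Take $d=1000$ for (a) and $d=L^2$ for (b). Put $R=\lfloor L/(56\log d)\rfloor$. If $L_0$ is large enough, Theorem 7 applies and $R\ge C+1$, where $C$ is the constant of Theorem 4. Use the rule of that theorem with $\varepsilon=(C+1)/R$. By (10),

$$\bar F_k(\theta_G)\ge\Big(1-\frac{C+2}{R}\Big)m=\Big(1-O\Big(\frac{\log d}{L}\Big)\Big)m .$$

Theorem 7 gives $\bar F(\theta_G)\le m/2$ in case (a), and $\bar F(\theta_G)=O(m\sqrt{\log L}/L)$ in case (b). Both claims follow from (1). ∎

The converse estimates below are routine consequences of Seymour's theorem and of averaging.

**Theorem 10.** *Let $2\le k<n$. Every oriented graph on $n$ vertices satisfies*

$$\operatorname{fas}(G)\le O(\log n\log\log n)\operatorname{fas}_k(G),\qquad\operatorname{mas}_k(G)\le\frac{2}{1+(k/n)^2}\operatorname{mas}(G).$$

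*Proof.* We use Seymour's theorem [3] in the following form. If $x:E\to[0,1]$ has sum at least 1 on every directed cycle, then $\operatorname{fas}(G)\le O(\log n\log\log n)\sum_{E}x$. Cycles have treewidth 2, so $x=(1-\mu)/2$ has this property for every $\mu\in M_k$. This proves the first inequality.

For the second, let $\mu\in M_k$ and let $W$ be a uniformly random set of $k+1$ items. The clique on $W$ has treewidth $k$, so $\mu\circ\mathbf 1_{W\times W}$ is realizable. Averaging over $W$ gives $\nu\mu\in\operatorname{conv}Y$, where

$$\nu=\frac{k(k+1)}{n(n-1)}\ge(k/n)^2.$$

Hence $\bar F(\theta_G)\ge\nu\bar F_k(\theta_G)$. Since $0\le\bar F_k(\theta_G)\le m$, formula (1) bounds the ratio by $2/(1+\nu)$. ∎

### 6.3. Cutting plane algorithm

The cutting plane algorithm of [1, §6] adds subproblems adaptively. As long as they have treewidth at most $k$, none of them separates the point $\mu$ of (10), so Theorem 9 holds at every stage. Equivalently, $\mu$ satisfies every valid inequality of the linear ordering polytope whose support has treewidth at most $k$, whatever its coefficients. For example, planar graphs have treewidth $O(\sqrt n)$, so all planar subproblems together leave a ratio $\Omega(\log n)$ for feedback arc set.

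At non-zero temperature, [1, §6.2] considers also optimizing the weights $\rho^s$. Theorem 8 covers every such choice.

## 7. Conclusion

For linear orders with pairwise features, decomposition cannot guarantee a bounded ratio for feedback arc set, or a ratio bounded away from 2 for maximum acyclic subgraph, unless the subproblems have treewidth $\Omega(n)$. In the worst case, the same treewidth is needed to remove a fixed fraction of the trivial bound's error at any fixed temperature.

Two questions remain. For $2\le k\le n^{1-\alpha}$, our lower and upper bounds for feedback arc set differ by a factor $O(\log\log n)$. For larger $k$ we have no matching upper bound, and we do not know whether the ratio is bounded when $k=\Omega(n)$.

## A. Proof of Theorems 2 and 7

**Proof of Theorem 2.** We use Grothendieck's inequality [13] in the following form. If $M(u,v)=\langle a_u,b_v\rangle$ for vectors in a real Hilbert space, then

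$$\|M\|\le2\max_u\|a_u\|_2\max_v\|b_v\|_2.$$

For $\omega\in\mathbb R$, put $z=e^{-\varepsilon/2+\mathrm i\varepsilon\omega}$. Define vectors indexed by the vertices of the extended tree:

$$\xi_u=\sum_{j\ge0}z^j\,\mathbf 1_{p^ju},\qquad\zeta_u=\sum_{j\ge0}z^j\,h(p^ju,u)\,\mathbf 1_{p^ju}.$$

The vectors $\xi_u$ are classical; see [10]. Let a dot denote the bilinear pairing, without conjugation. Summing over the common ancestors of $u$ and $v$ gives

$$z^\ell=(1-z^2)\,\xi_u\cdot\xi_v,\qquad h\,z^\ell=(1-z^2)\,(\xi_u\cdot\zeta_v-\zeta_u\cdot\xi_v).$$

Moreover,

$$\|\xi_u\|_2^2=O(\varepsilon^{-1}),\qquad\|\zeta_u\|_2^2\le\sum_jj^2e^{-\varepsilon j}=O(\varepsilon^{-3}),\qquad|1-z^2|\le\varepsilon(1+2|\omega|).$$

By Grothendieck's inequality, the real and imaginary parts of $z^\ell$ and $\varepsilon hz^\ell$ therefore have norm $O(1+|\omega|)$.

The function $\psi(x)=e^{x/2}\varphi(x)$ and its first three derivatives have $L^1$-norm $O(Ae^{-C/2})$. Thus $\psi(x)=\int\hat\psi(\omega)e^{\mathrm i\omega x}\,d\omega$, with

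$$|\hat\psi(\omega)|=O\!\left(\frac{Ae^{-C/2}}{1+|\omega|^3}\right).$$

It follows that $\varphi(\varepsilon\ell)=\int\hat\psi(\omega)z^\ell\,d\omega$. Both bounds now follow from the triangle inequality, because $(1+|\omega|)/(1+|\omega|^3)$ is integrable. ∎

**Proof of Theorem 7.** Include each pair as an edge independently with probability $d/n$. Put $\gamma=\eta/2=1/(18R)$. We have $n_0\le144Rk\le nd^{-54R}$, so $(j/n)^\gamma\le d^{-3}$ and $2dj/n\le1$ for all $j\le n_0$.

A given set of $j$ vertices spans at least $i\ge j$ edges with probability at most $\binom{\binom j2}{i}(d/n)^i\le(2dj/n)^i$. So the probability that some set of $j\le n_0$ vertices violates (8) is at most

$$\Big(\frac{en}{j}\Big)^j\Big(\frac{2dj}{n}\Big)^{(1+\gamma)j}\le\big(4ed^2(j/n)^\gamma\big)^j\le(11/d)^j .$$

These probabilities sum to less than $1/4$.

The expected number of cycles of length at most $4R$ is at most $d^{4R}$, and $n\ge d^{56R}$. So with probability at least $0.9$ there are at most $n$ such cycles. By Chebyshev's inequality, with probability at least $0.9$ the number of edges lies between $0.4dn$ and $dn$.

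Fix a graph with all three properties and delete one edge from each short cycle. The resulting graph satisfies (8) and has the required girth and number of edges.

An acyclic orientation is determined by its out-degrees. Indeed, two distinct orientations with the same out-degrees differ on a set of arcs that contains a directed cycle. Hence the linear orders induce at most $\prod_v(\deg v+1)\le(2d+1)^n$ orientations of the edges.

Now orient the edges independently and uniformly. For a fixed order $y$, Hoeffding's inequality gives

$$\Pr\Big[\theta_Gy>4m\sqrt{(\log d)/d}\Big]\le e^{-8m(\log d)/d}\le d^{-2n}.$$

Since $2d+1<d^2$, a union bound over the induced orientations completes the proof. ∎

## References

[1] T. Werner. Revisiting the decomposition approach to inference in exponential families and graphical models. Research report, Czech Technical University, 2009.

[2] M. Wainwright, T. Jaakkola, A. Willsky. A new class of upper bounds on the log partition function. *IEEE Trans. Inform. Theory* 51, 2005.

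[3] P. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.

[4] A. Newman, S. Vempala. Fences are futile: on relaxations for the linear ordering problem. *IPCO*, 2001.

[5] M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC*, 2009.

[6] M. Charikar, K. Makarychev, Y. Makarychev. Local global tradeoffs in metric embeddings. *SIAM J. Comput.* 39, 2010.

[7] R. O'Donnell, T. Schramm. Sherali–Adams strikes back. *CCC*, 2019.

[8] S. Hopkins, T. Schramm, L. Trevisan. Subexponential LPs approximate Max-Cut. *FOCS*, 2020. arXiv:1911.10304.

[9] J. De Cannière, U. Haagerup. Multipliers of the Fourier algebras of some simple Lie groups and their discrete subgroups. *Amer. J. Math.* 107, 1985.

[10] U. Haagerup, T. Steenstrup, R. Szwarc. Schur multipliers and spherical functions on homogeneous trees. *Internat. J. Math.* 21, 2010.

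[11] S. Arora, B. Bollobás, L. Lovász, I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing* 2, 2006.

[12] E. Hrushovski. A new strongly minimal set. *Ann. Pure Appl. Logic* 62, 1993.

[13] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 2012.
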